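# A Short Proof that the Generalized Natarajan Dimension Characterizes Forgiving 0-1 Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Trauger, Trauger and Tewari (2025) showed that, for a forgiving 0-1 loss with effectively finitely many outputs, a hypothesis class is PAC-learnable exactly when its Generalized Natarajan dimension is finite. In this paper we give a short, self-contained proof of their theorem. Sufficiency follows from one induction on the sample size and Markov's inequality, with no VC theorem, ghost sample, symmetrization or Hoeffding bound. Necessity follows from a coin-flipping argument that uses one separating label for each ordered pair of inequivalent outputs.

## 1 Introduction

Many classification problems accept more than one answer. A graph may only need to be correct up to isomorphism, and a ranking may only need to be correct in its first few positions. Such problems are described by "forgiving" 0-1 losses, which can vanish on many pairs of an output and a label. Trauger et al. (2025) introduced the Generalized Natarajan dimension and proved that it characterizes learnability for these losses.

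Their proof of sufficiency reduces the problem to binary classification, so most of the work is done by two imported results: a multiclass growth bound and the Vapnik–Chervonenkis (VC) theorem. We prove the characterization directly. The main idea is to give each hypothesis a multiplicative weight and to compare it with the hypothesis of largest weight just before the last example arrives. This leader is independent of the last example, so no second sample is needed.

We make two contributions:

1. We show by a single induction that the expected largest weight of a bad hypothesis is at most the expected number of shattered cubes in the sample. It follows at once that Empirical Risk Minimization (ERM) is an agnostic learner when the dimension is finite.
2. We give a short proof of necessity that needs no quotient of the label space. It applies even to improper, randomized learners that only handle realizable distributions.

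Sections 2 and 3 fix the notation and assumptions. Section 4 states the theorem, outlines the proof and compares it with earlier ones, and Section 5 concludes. The complete proof is in Appendices A and B and uses no cited result. Appendix C contains two quantitative supplements.

### 1.1 Related Works

For the ordinary 0-1 loss with finitely many labels, learnability is characterized by the Natarajan dimension (Natarajan, 1989; Ben-David et al., 1995). The extension proved here is Theorem 1 of Trauger et al. (2025). They note that, when outputs and labels coincide, a different characterization follows from Bressan et al. (2025) and the agnostic-to-realizable reduction of Hanneke et al. (2025). More recently, Hanneke et al. (2026) characterized learning with multiple correct answers. Their "generalized Natarajan dimension" is a different quantity for a different model, and their agnostic learner for finite label spaces is built from a transductive mistake bound and a finite cover.

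The standard way to pass from a dimension to a learning guarantee is the symmetrization argument of Vapnik and Chervonenkis (1971). Catoni (2004) avoids symmetrization but keeps a shadow sample. Csikós and Mustafa (2020) present a folklore alternative for finite set systems, which subsamples repeatedly and applies a Chernoff bound and a growth bound at each stage.

Several of our ingredients are borrowed. Our count of shattered cubes is the multiclass form of Pajor's (1985) proof of the Sauer–Shelah lemma. Similar counts appear in Alon et al. (1997), and the resulting growth bound is due to Natarajan (1989) and Haussler and Long (1995). Applying Markov's inequality to a product of weights is Chernoff's method. Our necessity proof is a version of the No-Free-Lunch argument (Shalev-Shwartz and Ben-David, 2014, Theorem 5.1), and the idea of drawing a random label from the target's zero-loss set comes from Trauger et al. (2025). The step we have not seen elsewhere is the comparison with the leader, inequality (6), which lets Pajor's induction handle the probability as well as the counting.

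## 2 Background and Notation

Let $\mathcal X$, $\mathcal Z$ and $\mathcal Y$ be the input, output and label spaces. Let $\mathcal H\subseteq\mathcal Z^{\mathcal X}$ be a nonempty hypothesis class, and let $\ell$ be a loss on $\mathcal Z\times\mathcal Y$. The risk of $h$ under a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ is $L_{\mathcal D}(h)=\mathbb E_{\mathcal D}[\ell(h(x),y)]$.

**Definition 1 (Agnostic PAC-learnability).** The problem $(\mathcal X,\mathcal Z,\mathcal Y,\mathcal H,\ell)$ is *PAC-learnable* if there are a learner and a positive integer-valued function $m$ with the following property. For all $\epsilon,\delta>0$, all $\mathcal D$ and all $n\ge m(\epsilon,\delta)$, the learner maps $n$ independent examples from $\mathcal D$ to some $\hat h\in\mathcal H$ such that
$$\mathbb P\Big(L_{\mathcal D}(\hat h)>\inf_{h\in\mathcal H}L_{\mathcal D}(h)+\epsilon\Big)\le\delta .$$

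A distribution is *realizable* if this infimum is zero. An *ERM* is a learner that returns a hypothesis of least total loss on the sample.

Write $\sigma(z)=\{y:\ell(z,y)=0\}$ for the zero-loss set of an output $z$. We put $\mathcal K=\{\sigma(z):z\in\mathcal Z\}$, $k=|\mathcal K|$ and $[n]=\{1,\dots,n\}$.

As is customary, and as is implicit in Trauger et al. (2025), we take the events and maxima that arise to be measurable. Some such convention is needed already for binary classes. It holds automatically for countable classes of measurable hypotheses and for discrete distributions.

## 3 Setup

We work under the three assumptions of Trauger et al. (2025):

1. The loss takes values in $\{0,1\}$.
2. The number $k$ of zero-loss sets is finite.
3. No member of $\mathcal K$ is a proper subset of another.

The spaces $\mathcal X$, $\mathcal Z$ and $\mathcal Y$ may all be infinite. By Assumption 1, $\ell(z,y)$ depends on $z$ only through $\sigma(z)$. Assumption 3 says that $A\setminus B\neq\emptyset$ for all distinct $A,B\in\mathcal K$, and it is used only for necessity.

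## 4 The Generalized Natarajan Dimension

**Definition 2 (Trauger et al., 2025).** A finite set $T\subseteq\mathcal X$ is *shattered* if there are witnesses $h_1,h_2\in\mathcal H$ such that

1. $\sigma(h_1(x))\ne\sigma(h_2(x))$ for every $x\in T$, and
2. for every choice of $f(x)\in\{\sigma(h_1(x)),\sigma(h_2(x))\}$, $x\in T$, some $h\in\mathcal H$ has $\sigma(h(x))=f(x)$ throughout $T$.

The *Generalized Natarajan dimension* $\mathrm{GNdim}(\mathcal H,\ell)$ is the supremum of the sizes of shattered sets.

Every subset of a shattered set is shattered.

### 4.1 Characterizing Learnability

**Theorem 1 (Trauger et al., 2025).** *Under Assumptions 1–3, finiteness of $\mathrm{GNdim}(\mathcal H,\ell)$ is necessary and sufficient for $(\mathcal X,\mathcal Z,\mathcal Y,\mathcal H,\ell)$ to be PAC-learnable.*

The two directions are Lemmas 1 and 2.

**Lemma 1 (Necessity).** *If the problem is PAC-learnable with sample function $m$, then*
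$$\mathrm{GNdim}(\mathcal H,\ell)<2\,m\Big(\frac1{8k},\frac1{8k}\Big).$$

*Proof sketch.* Each zero-loss set carries a label distribution under which every other zero-loss set has expected loss at least $1/(k-1)$. On a large shattered set, choose the target by fair coin flips. The learner must then guess the coin at every unseen point. Appendix A has the details.

**Lemma 2 (Sufficiency).** *Suppose $d=\mathrm{GNdim}(\mathcal H,\ell)<\infty$. For every $\mathcal D$, every $\epsilon\in(0,1)$ and every $n\ge1$, the output $\hat h$ of any ERM on $n$ examples satisfies*
$$\mathbb P\Big(L_{\mathcal D}(\hat h)>\inf_{h\in\mathcal H}L_{\mathcal D}(h)+\epsilon\Big)\le (nk^2)^d\Big(1+\frac{\epsilon^2}{4}\Big)^{-n/2}.$$

*Proof sketch.* At each example, multiply the weight of each hypothesis by a factor that rewards it for beating a fixed, nearly optimal hypothesis. An ERM ends with exponentially large weight. For a bad hypothesis, each factor has mean at most one. An induction then bounds the expected largest weight of a bad hypothesis by the expected number of shattered cubes, which is polynomial in $n$. Appendix B has the details.

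The bound in Lemma 2 does not depend on $\mathcal D$ and tends to zero as $n\to\infty$. The two lemmas therefore prove Theorem 1.

Theorem 1 makes no claim about rates. The sample size read directly from Lemma 2 is within a logarithmic factor of the upper bound that Trauger et al. state as a corollary. That bound is recovered by combining our count with the classical binary estimate that they also use (Appendix C.1).

**Corollary 1.** *If $d=\mathrm{GNdim}(\mathcal H,\ell)<\infty$, then every ERM learns from $O\big((d\log k+\log(2/\delta))/\epsilon^2\big)$ examples.*

### 4.2 Relation to Other Proofs

For sufficiency, Trauger et al. use a multiclass growth bound to control the VC dimension of the loss class, and then apply the VC theorem. One can shorten this by feeding the growth bound directly into the usual proof of the VC theorem. Even then, a full proof needs the growth lemma, a ghost sample, random swaps between the two samples, Hoeffding's inequality and a union bound over patterns. Our proof keeps only the counting step of the growth lemma, which is (5). The rest is replaced by the pointwise inequality (6) and one use of Markov's inequality.

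For necessity, Trauger et al. pass to equivalence classes of outputs and labels, enumerate the possible samples and pair off the shattering hypotheses. Separating labels make the quotient unnecessary, and a random target replaces the enumeration and the pairing. The resulting accuracy $1/(8k)$ has the best possible order in $k$ (Appendix C.2).

## 5 Conclusion and Future Work

We have proved the characterization of learnability for forgiving 0-1 losses from first principles. The applications that Trauger et al. draw from it, to set-valued feedback, graphs up to isomorphism and modified list learning, thus rest on the same elementary argument.

It would be interesting to know whether a refinement of the induction gives the rate of Corollary 1 without any outside result. Another question is whether comparison with the leader is useful when $k$ is infinite, where ERM can fail.

## Appendix A: Finite Dimension is Necessary for Learnability

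*Proof of Lemma 1.* If $k=1$ the dimension is zero, so assume $k\ge2$. For each ordered pair of distinct $A,B\in\mathcal K$, fix a label $y_{A,B}\in A\setminus B$. Let $P_A$ be the distribution of $y_{A,B}$ when $B$ is uniform on $\mathcal K\setminus\{A\}$. Under $P_A$, an output $z$ with $\sigma(z)=A$ has zero loss. Any other output $z$ errs on $y_{A,\sigma(z)}$, so its expected loss is at least $1/(k-1)$.

Put $\epsilon=\delta=1/(8k)$ and $n=m(\epsilon,\delta)$. Suppose that a set $T$ of size $2n$ is shattered, with witnesses $h_1,h_2$. For each $x\in T$, choose $f(x)\in\{\sigma(h_1(x)),\sigma(h_2(x))\}$ by an independent fair coin. Let $\mathcal D_f$ draw $x$ uniformly from $T$ and then $y$ from $P_{f(x)}$. By shattering, every $\mathcal D_f$ is realizable. Hence the learner's output $\hat h$ on $n$ examples from $\mathcal D_f$ satisfies
$$\mathbb E\,L_{\mathcal D_f}(\hat h)\le\epsilon+\delta=\frac1{4k}.$$

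On the other hand, a fresh uniform point $x\in T$ is absent from the sample with probability at least $1/2$. Given the sample, the output $\hat h$ and such an absent point $x$, the coin for $f(x)$ is still fair. So $\sigma(\hat h(x))\ne f(x)$ with conditional probability at least $1/2$. Therefore
$$\mathbb E\,L_{\mathcal D_f}(\hat h)\ge\frac{\mathbb P\big(\sigma(\hat h(x))\ne f(x)\big)}{k-1}\ge\frac1{4(k-1)},$$
a contradiction. ∎

The proof used only realizable distributions. It did not need $\hat h$ to lie in $\mathcal H$ or to be chosen deterministically.

## Appendix B: Finite Dimension is Sufficient for Learnability

Fix $\mathcal D$ and $\epsilon\in(0,1)$, and let $(x_1,y_1),(x_2,y_2),\dots$ be independent examples from $\mathcal D$. Put $\gamma=\epsilon/2$ and $L^*=\inf_{h\in\mathcal H}L_{\mathcal D}(h)$. Choose $h^*\in\mathcal H$ with $L_{\mathcal D}(h^*)\le L^*+\gamma$, and let
$$\mathcal H_{\rm bad}=\{h\in\mathcal H:L_{\mathcal D}(h)>L^*+\epsilon\}.$$

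**Weights.** For $h\in\mathcal H$ define the positive factor
$$w_h(x,y)=1+\gamma^2+\gamma\big(\ell(h^*(x),y)-\ell(h(x),y)\big).$$
A bad hypothesis has risk at least $L_{\mathcal D}(h^*)+\gamma$, so
$$\mathbb E_{\mathcal D}[w_h(x,y)]\le1\qquad\text{for all }h\in\mathcal H_{\rm bad}.\tag{1}$$
Since $\gamma\le1$ and the loss depends on an output only through its zero-loss set,
$$w_h(x,y)\le w_g(x,y)+\mathbf 1\big[\sigma(h(x))\ne\sigma(g(x))\big]\qquad\text{for all }g,h\in\mathcal H.\tag{2}$$
For $h\in\mathcal H$ and $\mathcal G\subseteq\mathcal H$ let
$$W_n(h)=\prod_{i=1}^n w_h(x_i,y_i),\qquad M_n(\mathcal G)=\max_{h\in\mathcal G}W_n(h),$$
with $M_n(\emptyset)=0$. The maximum is attained because each factor has only three possible values.

**Cubes.** A *cube on $[n]$* is a set $I\subseteq[n]$ together with a two-element set $Q_i\subseteq\mathcal K$ for each $i\in I$. A class $\mathcal G$ *shatters* the cube if every element of $\prod_{i\in I}Q_i$ equals $(\sigma(h(x_i)))_{i\in I}$ for some $h\in\mathcal G$. In particular, $\mathcal G$ shatters the cube with $I=\emptyset$ exactly when $\mathcal G$ is nonempty. Let $N_n(\mathcal G)$ be the number of cubes on $[n]$ that $\mathcal G$ shatters.

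In a shattered cube, the points $x_i$ with $i\in I$ are distinct, since their values can be chosen independently. They form a shattered set, with two opposite corners of the cube providing the witnesses. Thus $|I|\le d$, and the cube is described by a list of $d$ entries, each either blank or a pair $(i,Q_i)$. For $n\ge1$ this gives
$$N_n(\mathcal G)\le\Big(1+n\tbinom k2\Big)^d\le(nk^2)^d.\tag{3}$$

**Lemma 3.** *For every $n\ge0$ and every fixed $\mathcal G\subseteq\mathcal H_{\rm bad}$,*
$$\mathbb E\,M_n(\mathcal G)\le\mathbb E\,N_n(\mathcal G).\tag{4}$$

*Proof.* We use induction on $n$, for all $\mathcal G$ at once. Both sides are $0$ if $\mathcal G$ is empty, and otherwise both are $1$ when $n=0$. So let $n\ge1$ and $\mathcal G\ne\emptyset$. Split $\mathcal G$ according to the last input:
$$\mathcal G_A=\{h\in\mathcal G:\sigma(h(x_n))=A\},\qquad A\in\mathcal K.$$

First we count cubes. Suppose a cube on $[n-1]$ is shattered by exactly $r\ge1$ of the classes $\mathcal G_A$. Then $\mathcal G$ shatters it. For any two of these $r$ classes, say $\mathcal G_A$ and $\mathcal G_B$, the class $\mathcal G$ also shatters the extension of the cube by $Q_n=\{A,B\}$. This gives $1+\binom r2\ge r$ cubes on $[n]$, each of which determines the original cube. Hence
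$$\sum_{A\in\mathcal K}N_{n-1}(\mathcal G_A)\le N_n(\mathcal G).\tag{5}$$

Next we compare weights. Fix the first $n-1$ examples and choose a *leader* $g\in\mathcal G$ with $W_{n-1}(g)=M_{n-1}(\mathcal G)$. For any $h\in\mathcal G$, multiplying (2) at $(x_n,y_n)$ by $W_{n-1}(h)$ gives
$$W_n(h)\le M_{n-1}(\mathcal G)\,w_g(x_n,y_n)+\sum_{A\ne\sigma(g(x_n))}M_{n-1}(\mathcal G_A).$$
The term missing from the sum equals $M_{n-1}(\mathcal G)$, because its class contains $g$. Therefore
$$M_n(\mathcal G)\le M_{n-1}(\mathcal G)\big(w_g(x_n,y_n)-1\big)+\sum_{A\in\mathcal K}M_{n-1}(\mathcal G_A).\tag{6}$$

Neither $g$ nor $M_{n-1}(\mathcal G)$ depends on $(x_n,y_n)$. So by (1), the first term on the right of (6) has nonpositive mean over $(x_n,y_n)$. Averaging also over the first $n-1$ examples gives the first inequality in
$$\mathbb E\,M_n(\mathcal G)\le\mathbb E\sum_{A\in\mathcal K}M_{n-1}(\mathcal G_A)\le\mathbb E\sum_{A\in\mathcal K}N_{n-1}(\mathcal G_A)\le\mathbb E\,N_n(\mathcal G).$$
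For the second, condition on $x_n$. The classes $\mathcal G_A$ are then fixed and the first $n-1$ examples keep their distribution, so the induction hypothesis applies. The third is (5). ∎

*Proof of Lemma 2.* The output $\hat h$ of an ERM makes no more errors on the sample than $h^*$ does. So in the product $W_n(\hat h)$, each factor $1+\gamma^2-\gamma$ can be paired with its own factor $1+\gamma^2+\gamma$. Each pair has product $1+\gamma^2+\gamma^4$, and each unpaired factor is at least $1+\gamma^2$. Thus
$$W_n(\hat h)\ge(1+\gamma^2)^{n/2}.$$
By Markov's inequality, (4) and (3),
$$\mathbb P\big(\hat h\in\mathcal H_{\rm bad}\big)\le\mathbb P\Big(M_n(\mathcal H_{\rm bad})\ge(1+\gamma^2)^{n/2}\Big)\le(nk^2)^d(1+\gamma^2)^{-n/2}.\qquad∎$$

This completes the proof of Theorem 1.

## Appendix C: Miscellaneous

Nothing in this appendix is needed for Theorem 1.

### C.1 Sample Complexity

We use the following classical estimate (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). For a class of $\{0,1\}$-valued functions of VC dimension $v$, a sample of size $O\big((v+\log(2/\delta))/\epsilon^2\big)$ makes all empirical means lie within $\epsilon/2$ of their expectations with probability at least $1-\delta$. The implied constant is absolute.

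*Proof of Corollary 1.* The number of vectors $(\sigma(h(x_i)))_{i\in[n]}$ with $h\in\mathcal G$ satisfies recursion (5) with equality, and it agrees with $N_0(\mathcal G)$ when $n=0$. By induction it is at most $N_n(\mathcal G)$. So if the loss class $\{(x,y)\mapsto\ell(h(x),y):h\in\mathcal H\}$ takes all $2^n$ binary patterns on $n$ examples, then
$$2^n\le N_n(\mathcal H)\le\sum_{j\le d}\binom nj\Big(\frac{k^2}{2}\Big)^j\le k^{2d}\Big(\frac32\Big)^n.$$
Hence the loss class has VC dimension at most $5d\log_2k$. Apply the classical estimate to this class. When all empirical risks are accurate to $\epsilon/2$, every ERM has excess risk at most $\epsilon$. ∎

### C.2 The Accuracy in Lemma 1 Must Depend on $k$

Let $k\ge2$, $\mathcal Z=\mathcal Y=[k]$, $\ell(z,y)=\mathbf 1[z=y]$ and $\mathcal H=[k]^{\mathbb N}$. Assumptions 1–3 hold, and the dimension is infinite. The risks of the $k$ constant hypotheses sum to one, so one of them has risk at most $1/k$. The constants form a class of dimension one. By Lemma 2, ERM over the constants reaches risk at most $2/k$, with any prescribed confidence, from a number of examples that does not depend on $\mathcal D$. Thus the accuracy $1/(8k)$ in Lemma 1 cannot be replaced by $2/k$.
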